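# Acyclic preference modeling with ideal-symmetric convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract** In Engau's variable preference model with ideal-symmetric cones, two outcomes may dominate each other. This paper asks whether the remaining, strict comparisons are consistent, and whether ideal-symmetry is the reason. Strict dominance is shown to be acyclic. On the orthant above the ideal point, its transitive closure is the strict ranking by an explicit norm if the cone parameter satisfies $0<\gamma<1$, and differs from this ranking only on ties if $\gamma=1$. Conversely, for three or more criteria, the real-analytic fields of circular cones that favor compromises and are locally acyclic for arbitrarily small $\gamma$ are classified. Their axes either pass through one point or are normal to quadrics that also determine the apertures. Under Engau's rule for the aperture only the first case remains, provided that no criterion has the smallest axis component throughout.

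**Keywords** Multicriteria decision making · Variable domination structures · Bishop-Phelps cones · Acyclic preferences · Value functions

## 1 Introduction

Domination structures (Yu 1974) describe the preferences of a decision maker by a cone at every outcome. Engau (2008) observes that a constant cone cannot discard both ends of a linear Pareto frontier and keep its middle. He proposes circular cones whose axes pass through the ideal point, and he introduces this ideal-symmetry as an assumption. Variable cones are also studied in connection with scalarization (Chen and Yang 2002), evolutionary algorithms (Hirsch et al. 2011), and optimality conditions for Bishop-Phelps cones (Eichfelder and Ha 2013).

The relation induced by variable cones is rarely an order. Eichfelder (2011, 2014) shows that it is transitive if the cones are nested along dominated directions, and antisymmetric if their union is pointed. Bao et al. (2021) distinguish outcomes that are not dominated from outcomes that are not strictly dominated, and identify the two under a pointedness condition. None of these conditions holds in Engau's model, in which the two ends of a linear frontier dominate each other. It seems not to have been asked whether the defect stops at such mutual dominance, or whether a sequence of strict improvements can return to its starting point.

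The first objective of this paper is to answer this question. There are no such cycles, and the strict comparisons in fact determine a complete ranking of all outcomes. With the ideal point at the origin, this ranking is given by
$$U_\gamma(y)=\sqrt{\|y\|^2-\gamma^2y_{\min}^2}.$$
The second objective is a converse. For at least three criteria, and among analytic fields of circular cones that favor compromises, local acyclicity for small $\gamma$ forces ideal-symmetry, apart from one exceptional family defined by quadrics. Within this class, Engau's assumption can therefore be derived from consistency.

The proof of the converse borrows ideas from two other fields. The link between absence of cycles and integrability is classical in consumer theory (Hurwicz and Richter 1979). Formal invariants of short chords are used for billiards by Marvizi and Melrose (1982), and Berger (1995) shows that billiard caustics in higher dimensions force quadrics. The exceptional family rests on the Joachimsthal identity, which Arnold and Tabachnikov (2020) show to characterize quadrics. Their hypothesis concerns all chords of a given hypersurface, whereas here no hypersurface is given and only certain chords are constrained.

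Section 2 fixes the terminology. Section 3 determines the transitive closure of strict dominance in Engau's model, and Sect. 4 proves the classification. Examples follow in Sect. 5, and Sect. 6 concludes.

## 2 Terminology and definitions

Let $\mathbb R^m$, $m\ge2$, carry the Euclidean norm, let $e^i$ be the $i$th unit vector, and write $y_{\min}=\min_i y_i$. All criteria are minimized.

**Definition 1** Let $\Omega\subset\mathbb R^m$, and let an *axis field* $s:\Omega\to\mathbb R^m\setminus\{0\}$ and a function $\rho:\Omega\to[0,\infty)$ be continuous. Put
$$h_y(d)=\langle d,s(y)\rangle-\rho(y)\|d\|,\qquad D(y)=\{d\in\mathbb R^m:h_y(d)\ge0\}.$$
For $x,y\in\Omega$, the outcome $x$ *dominates* $y$, written $x\prec y$, if $x\ne y$ and $y-x\in D(y)$. The set of outcomes of $Y\subset\Omega$ that are not dominated by an outcome of $Y$ is denoted by $\mathrm N(Y,\mathcal D)$.

**Remark 1** If both endpoints of a segment are dominated by points of the segment, then each endpoint dominates the other, because the sets $D(y)$ are cones. Hence, no cone model that selects the middle of a segment can avoid mutual dominance.

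**Definition 2** The outcome $x$ *strictly dominates* $y$, written $x\lhd y$, if $x\prec y$ and $y\not\prec x$. The notation $x\lhd^*y$ means that there is a finite chain $x=y^0\lhd y^1\lhd\dots\lhd y^k=y$ in $\Omega$ with $k\ge1$. Strict dominance is *acyclic* if $y\lhd^*y$ holds for no $y$.

**Definition 3** Two distinct outcomes $x,y$ are *conjugate* if $h_y(y-x)=h_x(x-y)=0$. The notation $x\ll y$ means that $h_y(y-x)>0>h_x(x-y)$.

The relation $\ll$ is open in $\Omega\times\Omega$, and $x\ll y$ implies $x\lhd y$.

**Notation 1** In Engau's model, the ideal point is held fixed and translated to the origin. The space of outcomes is then $X=\{y\in\mathbb R^m:y\geqq0,\ y\ne0\}$, and for $0<\gamma\le1$ the cones are
$$D_\gamma(y)=\{d\in\mathbb R^m:\langle d,y\rangle\ge\gamma\|d\|y_{\min}\}.$$

## 3 The value function of the ideal-symmetric model

The first result applies to ideal-symmetric cones with any Lipschitz aperture.

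**Lemma 1** *Let $s(y)=y$, let $\rho(y)\le\|y\|$ have Lipschitz constant $L\le1$, and put $U(y)=(\|y\|^2-\rho(y)^2)^{1/2}$.*

(i) *If $x$ and $y$ are conjugate, then $U(x)=U(y)$.*

(ii) *If $x\lhd y$, then either $U(x)<U(y)$, or $L=1$, $U(x)=U(y)$ and $\|x\|<\|y\|$.*

*In particular, strict dominance is acyclic.*

*Proof* Let $r=\|y-x\|$, $u=(y-x)/r$, $a=\langle u,x\rangle$ and $b=\langle u,y\rangle=a+r$. Since $\|y\|^2-\|x\|^2=b^2-a^2$,
$$U(y)^2-U(x)^2=\big(b^2-\rho(y)^2\big)-\big(a^2-\rho(x)^2\big).\tag{1}$$
For conjugate outcomes, $b=\rho(y)$ and $a=-\rho(x)$, which gives (i).

For (ii), $x\lhd y$ means that $b\ge\rho(y)$ and $a>-\rho(x)$. If $a<\rho(x)$, then (1) is positive. If $a\ge\rho(x)$, then for both signs
$$b\pm\rho(y)\ge a\pm\rho(x)+(1-L)r\ge a\pm\rho(x)\ge0 .$$
Multiplying the two inequalities shows that (1) is nonnegative, and positive if $L<1$. In this case also $b>a\ge0$, so $\|x\|<\|y\|$. □

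Geometrically, $y-D(y)$ is the cone with vertex $y$ that is circumscribed about the ball of radius $U(y)$ around the ideal point. For Engau's model, $U=U_\gamma$, and the next result shows that this function is also determined by the model.

**Theorem 1** *Let $0<\gamma\le1$ and consider the cones $D_\gamma$ on $X$. Then strict dominance is acyclic, and for all $x,y\in X$*
$$U_\gamma(x)<U_\gamma(y)\ \Longrightarrow\ x\lhd^*y\ \Longrightarrow\ U_\gamma(x)\le U_\gamma(y).$$
*If $\gamma<1$, then $x\lhd^*y$ if and only if $U_\gamma(x)<U_\gamma(y)$.*

*Proof* The function $\rho(y)=\gamma y_{\min}$ has Lipschitz constant $\gamma$, so by Lemma 1 only the first implication remains to be shown. Write $U=U_\gamma$, and let $\ll^*$ be the transitive closure of $\ll$ on $X$. Both relations are invariant under common positive scaling. Since $\rho(y)<\|y\|$, it holds that $h_y(y)>0$ and $\lambda y\ll y$ for $0<\lambda<1$. Define
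$$x\sqsubseteq y\iff\lambda x\ll^*y\ \text{ for all }0<\lambda<1 .$$
This relation is reflexive, and it is transitive by scale invariance. It is also closed. Indeed, if $x^n\sqsubseteq y^n$ and $(x^n,y^n)\to(x,y)\in X\times X$, then for large $n$
$$\lambda^3x\ll\lambda^2x^n\ll^*\lambda y^n\ll y .$$
Hence, the relation $x\equiv y$, defined by $x\sqsubseteq y\sqsubseteq x$, is a closed equivalence relation.

To show that conjugate outcomes $x,y$ are equivalent, let $0<\lambda<1$. The functions $h_x$ and $h_y$ are superadditive and positively homogeneous, so
$$h_y(y-\lambda x)\ge\lambda h_y(y-x)+(1-\lambda)h_y(y)>0,$$
$$h_x(\lambda x-y)\le h_x(x-y)-(1-\lambda)h_x(x)<0.$$
As $h_{\lambda x}=\lambda h_x$, this gives $\lambda x\ll y$. By symmetry, $x\equiv y$.

Next, every $y>0$ has a conjugate of the form $\alpha y+\beta e^1$ with $\alpha\ge0$ and $\beta>0$. In the plane spanned by $y$ and $e^1$, choose the unit vector $u$ with $\langle u,y\rangle=\rho(y)$ for which $-u$ points to the same side of the line $\mathbb Ry$ as $e^1$. Some component of $u$ is positive, so there is a largest $t^*$ with $y-t^*u\geqq0$, and $t^*\ge y_{\min}\ge\rho(y)$. The function
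$$t\mapsto\rho(y)+\rho(y-tu)-t$$
is positive at $0$ and equals $\rho(y)-t^*\le0$ at $t^*$. At a zero $t\in(0,t^*]$, the point $x=y-tu\in X$ satisfies $\langle u,x\rangle=-\rho(x)$ and is thus conjugate to $y$. In $x=\alpha y+\beta e^1$, the choice of $u$ gives $\beta>0$, and $x_2\ge0$ gives $\alpha\ge0$.

Now fix $y>0$, and let $M$ consist of the points $y'$ in the closed sector spanned by $y$ and $e^1$ with $y'\equiv y$ and $U(y')=U(y)$. This set is nonempty and compact, so it contains a point whose angle with $e^1$ is smallest. If this point were not a multiple of $e^1$, it would be positive, and its conjugate from the previous step would belong to $M$ and have a smaller angle. Hence, $y\equiv U(y)e^1$. By closedness, this holds for all $y\in X$, so outcomes with the same value of $U$ are equivalent.

Finally, if $\lambda=U(x)/U(y)<1$, then $x/\lambda\equiv y$ and, thus, $x\ll^*y$. □

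**Corollary 1** *Let $0<\gamma\le1$.*

(i) *Every transitive relation on $X$ that contains $\lhd$ ranks $x$ before $y$ whenever $U_\gamma(x)<U_\gamma(y)$.*

(ii) *A continuous function $V:X\to\mathbb R$ satisfies $V(x)\le V(y)$ for all $x\lhd y$ if and only if it is a continuous nondecreasing function of $U_\gamma$.*

*Proof* Part (i) and the sufficiency in (ii) are immediate from Theorem 1. For the necessity, $U_\gamma(x)\le U_\gamma(y)$ implies $V(\lambda x)\le V(y)$ for all $0<\lambda<1$, and so $V(x)\le V(y)$. In particular, $V(y)=V(U_\gamma(y)e^1)$. □

In contrast, a constant closed pointed convex cone is compatible with every linear function in its dual cone, and so with infinitely many rankings.

**Corollary 2** *Let $0<\gamma\le1$, let $Y\subset X$ be nonempty and closed in $\mathbb R^m$, and let $y^*$ have smallest norm among the minimizers of $U_\gamma$ on $Y$. Then $y^*$ is a Pareto outcome that is not strictly dominated in $Y$. If $Y$ is convex and $y^*>0$, then $y^*\in\mathrm N(Y,\mathcal D)$.*

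*Proof* The formula $U_\gamma(y)^2=\max_i(\|y\|^2-\gamma^2y_i^2)$ shows that $U_\gamma$ is the restriction of a norm and is nondecreasing in each component. Hence, $y^*$ exists and is a Pareto outcome. By Lemma 1 it is not strictly dominated.

Let $Y$ be convex and $y^*>0$, and suppose that $y^*-ru\in Y$ dominates $y^*$, where $r>0$ and $\|u\|=1$. For small $t>0$, the point $x=y^*-tu\in Y$ dominates $y^*$ and satisfies $\langle u,x\rangle\ge\gamma y^*_{\min}-t>0$. So $x\lhd y^*$, a contradiction. □

**Remark 2** The outcome $y^*$ is a compromise solution in the sense of Yu (1973), for a norm that the cones themselves prescribe. For $\gamma=1$, this is the Euclidean norm of the $m-1$ largest components, and for $m=2$ it is then the Chebyshev norm.

## 4 Characterization of acyclic cone models

In this section, $m\ge3$, the set $\Omega\subset\mathbb R^m$ is open, $\ell:\Omega\to\mathbb R^m\setminus\{0\}$ is smooth ($C^\infty$), and the cones are
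$$C_\gamma(y)=\{d\in\mathbb R^m:\langle d,\ell(y)\rangle\ge\gamma\|d\|\},\qquad\gamma>0.$$
The direction of $\ell$ gives the axis and its length gives the aperture. Engau's model has $\ell(y)=y/y_{\min}$, which is smooth at positive points with a unique smallest component.

**Notation 2** For $p,x,y\in\Omega$ and $v\in\mathbb R^m$, let $H_p=\ell(p)^\perp$ and
$$A_p(v)=\langle\ell'(p)v,v\rangle,\quad T_p(v)=\langle\ell''(p)[v,v],v\rangle,\quad E(x,y)=\langle\ell(x)+\ell(y),y-x\rangle .$$

By definition, $E(x,y)=0$ for conjugate outcomes, and $E(x,y)>0$ if $x\lhd y$.

**Assumption 1** (*Compromise*) $A_p(v)>0$ for all $p\in\Omega$ and $v\in H_p\setminus\{0\}$.

This assumption is made throughout the section and depends only on the direction of $\ell$. It ensures that on a short segment in $p+H_p$ with midpoint $p$, both ends are dominated for small $\gamma$, while $p$ is not. This is the behavior for which Engau's model was designed.

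**Definition 4** The field $\ell$ is *locally acyclic* if every point has a neighborhood on which strict dominance is acyclic for some sequence of parameters $\gamma\downarrow0$. These parameters are called *admissible*.

**Definition 5** A *potential* is a smooth function $f$ with $\nabla f=\mu\ell$ and $\mu>0$. Potentials are always taken on a small coordinate box in which $f$ is one of the coordinates, and their level sets are called *leaves*. Near a point, $\ell$ is

(i) *ideal-symmetric* if $\ell(y)=(y-z)/\theta(y)$ for a fixed $z\in\mathbb R^m$ and a smooth $\theta>0$;

(ii) *of quadric type* if it has a potential such that for every leaf there is a quadratic polynomial $q$ with $q=0$ and $\nabla q=\ell$ on this leaf.

For a potential $f$, define the cubic form $K_p(v)=d\mu_p(v)A_p(v)-\mu(p)T_p(v)$. Whether it vanishes on $H_p$ does not depend on the potential, since a change of potential multiplies $\mu$ by a function that is constant on leaves.

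Let $x=p-v/2$, $y=p+v/2$, and $\phi(t)=\langle\ell(p+tv),v\rangle$. Then $\phi'(0)=A_p(v)$, $\phi''(0)=T_p(v)$, and $E(x,y)=2\phi(0)+T_p(v)/4+O(\|v\|^5)$. Inserting this into the Taylor expansion of $\int_{-1/2}^{1/2}\mu(p+tv)\phi(t)\,dt$ gives
$$f(y)-f(x)=\Big(\frac{\mu(p)}2+O(\|v\|^2)\Big)E(x,y)+\frac{K_p(v)}{12}+O(\|v\|^5).\tag{2}$$

To describe the conjugate pairs, write $x=p-\gamma w/2$ and $y=p+\gamma w/2$ with $w\ne0$. These points are conjugate if and only if
$$\Phi(p,w,\gamma):=\Big(\langle\ell(x)+\ell(y),w\rangle,\ \gamma^{-1}\langle\ell(y)-\ell(x),w\rangle-2\|w\|\Big)=0 .$$
The map $\Phi$ extends smoothly across $\gamma=0$ and is even in $\gamma$. For $\gamma=0$, its zero set is
$$\Gamma_p=\{w\in H_p\setminus\{0\}:A_p(w)=2\|w\|\},$$
a compact, centrally symmetric hypersurface of $H_p$ that meets every ray once.

At $w^0\in\Gamma_p$ and $\gamma=0$, the derivatives of $\Phi$ in the directions $w^0$ and $\ell(p)$ are linearly independent. The implicit function theorem thus gives a unique solution $w$ near $w^0$ in the span of $w^0$ and $\ell(p)$,
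$$w=\Theta(p,w^0,\gamma)=w^0+O(\gamma^2),\tag{3}$$
which is smooth in all variables, even in $\gamma$, and odd in $w^0$. Every conjugate pair with small $\gamma$ and small $\|y-x\|$ has this form. Indeed, for $u=w/\|w\|$, the equation $\Phi=0$ gives $\langle\ell(p),u\rangle=o(1)$ and $\|w\|(A_p(u)+o(1))=2$, so $w$ is close to $\Gamma_p$.

The following lemma contains the only use of acyclicity.

**Lemma 2** *Let $\ell$ be locally acyclic, and let $w^1,\dots,w^k\in\Gamma_p$ have sum zero. Assume that the tangent spaces of $\Gamma_p$ at these points together span $H_p$. Then for all small admissible $\gamma$ there is a closed polygon $p=y^0,y^1,\dots,y^k=p$ whose consecutive vertices are conjugate and satisfy $y^i-y^{i-1}=\gamma w^i+O(\gamma^2)$.*

*Proof* Let $\pi$ be the orthogonal projection onto $H_p$. For unknowns $\tilde w^i\in\mathbb R^m$, put $y^i=p+\gamma\sum_{j\le i}\tilde w^j$ and consider the system
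$$\Phi\big(\tfrac12(y^{i-1}+y^i),\tilde w^i,\gamma\big)=0\quad(i=1,\dots,k),\qquad\pi\sum_i\tilde w^i=0 .$$
For $\gamma=0$ it is solved by $\tilde w^i=w^i$, where its derivative in the unknowns is surjective by the spanning assumption. Hence, it has a solution $\tilde w^i=w^i+O(\gamma)$, and $y^k-y^0=tn$ for $n=\ell(p)$ and some $t\in\mathbb R$.

Suppose that $t\ne0$. After reversing the order of the vertices if necessary, $t>0$, and then $y^0\ll y^k$ for small $\gamma$. For distinct $x,y$ within distance $O(\gamma)$ of $p$, the derivatives of $h_y(y-x)$ and $h_x(x-y)$ with respect to $x$ in direction $n$ are $-\|n\|^2+O(\gamma)$ and $\|n\|^2+O(\gamma)$, respectively. Therefore, $y^i-\varepsilon n\ll y^{i-1}$ for all small $\varepsilon>0$. As $\ll$ is open, positive numbers $\varepsilon_k,\dots,\varepsilon_1$ can be chosen in this order so that
$$y^0\ll y^k-\varepsilon_kn\ll\dots\ll y^1-\varepsilon_1n\ll y^0 .$$
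This cycle contradicts admissibility, so $t=0$. □

**Remark 3** Since $\dim H_p\ge2$, there are $w^a,w^b\in\Gamma_p$ whose tangent spaces together span $H_p$. Any list with sum zero satisfies the spanning assumption once $w^a,-w^a,w^b,-w^b$ are appended. This changes neither the sum of an odd function over the list nor the oriented area of the polygon with these sides.

**Proposition 1** *Let $\ell$ be locally acyclic. Near every point there are a potential $f$ and smooth functions $g_1,g_2,\dots$ such that, for every $k\ge0$, the function $W_k=f+\sum_{j=1}^k\gamma^{2j}g_j$ satisfies*
$$W_k(y)-W_k(x)=O(\gamma^{2k+3})\tag{4}$$
*locally uniformly for the conjugate pairs (3), whether $\gamma$ is admissible or not. Moreover,*
$$\|v\|^2K_p(v)=-3A_p(v)^2\,dg_1(v)\qquad\text{for all }v\in H_p.\tag{5}$$

*Proof* Let $\eta$ be a smooth 1-form, and let $w,w'\in\Gamma_p$. For the polygon that Lemma 2 and Remark 3 associate with the list $w,w',-w,-w'$, Stokes' theorem gives
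$$\oint\eta=\gamma^2d\eta_p(w,w')+O(\gamma^3).\tag{6}$$
Take first $\eta=\langle\ell(y),dy\rangle$. Its integral over a side $[x,y]$ equals $E(x,y)/2+O(\gamma^3)=O(\gamma^3)$. Hence, $d\eta_p$ vanishes on $H_p$ for all $p$, and the Frobenius theorem provides a potential $f$. By (2), the estimate (4) holds for $k=0$.

Now assume (4) for $k-1$. In terms of (3), the difference $W_{k-1}(y)-W_{k-1}(x)$ is smooth, odd in $\gamma$, and odd in $w^0$. Thus
$$W_{k-1}(y)-W_{k-1}(x)=\gamma^{2k+1}\omega(p,w^0)+O(\gamma^{2k+3}),\tag{7}$$
where $\omega$ is smooth and odd in $w^0$. The left side sums to zero around each closed polygon. Letting $\gamma\downarrow0$ through admissible values shows that $\sum_i\omega(p,w^i)=0$ whenever $w^i\in\Gamma_p$ and $\sum_iw^i=0$.

The finite sums of points of $\Gamma_p$ form a subgroup of $H_p$. Since addition $\Gamma_p\times\Gamma_p\to H_p$ is a submersion at $(w^a,w^b)$, the sums of two points cover an open set, and the subgroup is all of $H_p$. Hence, $\omega(p,\cdot)$ extends to an additive function on $H_p$. This function is bounded on an open set and therefore linear.

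Extend it to a linear form $\eta_p$ on $\mathbb R^m$ by $\eta_p(\ell(p))=0$. Evaluation on a smooth frame of $H_p$ chosen in $\Gamma_p$ shows that $\eta$ is smooth. By (3) and the midpoint rule, (7) becomes
$$W_{k-1}(y)-W_{k-1}(x)=\gamma^{2k}\int_{[x,y]}\eta+O(\gamma^{2k+3}).$$
Summing around closed polygons gives $\oint\eta=O(\gamma^3)$, so by (6) the form $\eta$ is closed on every leaf. The Poincaré lemma, with $f$ as a parameter, yields a smooth $g_k$ on the same box with $dg_k=-\eta$ on each $H_p$. Since $g_k(y)-g_k(x)=\gamma\,dg_k(w^0)+O(\gamma^3)$, this proves (4) for $k$.

For $k=1$, (2) shows that $\omega(p,\cdot)=K_p/12$, so $K_p=-12\,dg_1$ on $\Gamma_p$. Evaluating at $2\|v\|v/A_p(v)\in\Gamma_p$ gives (5). □

The next two lemmas treat the cases in which $K_p$ does and does not vanish on $H_p$. The first uses the Maschke-Pick-Berwald theorem (see Nomizu and Sasaki 1994) in the following form. Let a connected smooth hypersurface in $\mathbb R^m$, $m\ge3$, have a definite second fundamental form. Suppose that at each point, when it is written as a graph over its tangent space, the cubic Taylor term is divisible by the quadratic one. Then it lies in a nondegenerate quadric.

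**Lemma 3** *If $\ell$ has a potential and $K_p$ vanishes on $H_p$ for all $p$ in an open set, then $\ell$ is of quadric type near each point of this set.*

*Proof* For $v\in H_p$, differentiation of $\nabla f=\mu\ell$ gives
$$f''(p)[v,v]=\mu A_p(v),\qquad f'''(p)[v,v,v]=3\,d\mu_p(v)A_p(v)-K_p(v).$$
The leaf through $p$ is a graph over $H_p$ whose quadratic term is a multiple of $A_p$. Modulo $A_p$, its cubic term is a multiple of $f'''(p)[v,v,v]$. By the quoted theorem, each leaf lies in a quadric $\{q=0\}$, and $\ell=\lambda\nabla q$ on the leaf for a smooth function $\lambda\ne0$.

For $x,y$ on the leaf and $v=y-x$, the Joachimsthal identity states that
$$\langle\nabla q(y),v\rangle=-\langle\nabla q(x),v\rangle=\tfrac12q''[v,v].$$
Hence,
$$E(x,y)=\tfrac12\big(\lambda(y)-\lambda(x)\big)q''[v,v].\tag{8}$$
On the other hand, $f(x)=f(y)$ implies that $v$ is within $O(\|v\|^3)$ of $H_p$ at the midpoint $p$. So $K_p(v)=O(\|v\|^5)$, and $E(x,y)=O(\|v\|^5)$ by (2). As $q''$ is definite on the tangent spaces, (8) shows that $\lambda$ is constant on the leaf. Now replace $q$ by $\lambda q$. □

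**Lemma 4** *If $\ell$ is locally acyclic and $K_p$ does not vanish identically on $H_p$, then $\ell$ is ideal-symmetric near $p$.*

*Proof* The hypothesis persists at nearby points. There, (5) shows that $dg_1$ does not vanish on $H_p$. The polynomial $\|v\|^2$ is irreducible over $\mathbb R$ on $H_p$, so it divides $A_p$. Hence, the leaves are totally umbilic and, by Assumption 1, pieces of spheres. Thus
$$\ell(y)=\frac{y-z(f(y))}{\theta(y)},\qquad\|y\|^2=2\langle y,z(f(y))\rangle+c(f(y))\tag{9}$$
with smooth functions $z$, $c$ and $\theta>0$. It must be shown that $z'=0$. Differentiating the second equation gives $y-z(f)=\sigma\nabla f$, where
$$\sigma(y)=\langle y,z'(f(y))\rangle+\tfrac12c'(f(y))>0 .$$

*Step 1: Equations for conjugate pairs.* Let $\Delta$ denote the value at $y$ minus the value at $x$, and let $v=y-x$. Write $\Delta z=Z\Delta f$ and $\Delta c=\bar c\,\Delta f$ with smooth divided differences $Z$ and $\bar c$. Put $S=\langle x+y,Z\rangle+\bar c$, which is positive near the diagonal. By (9), the difference and the sum of the two conjugacy equations are
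$$\|v\|^2-\langle Z,v\rangle\Delta f=\gamma\|v\|\big(\theta(x)+\theta(y)\big),\qquad S\Delta f=\gamma\|v\|\Delta\theta .$$
Equivalently,
$$\|v\|=\gamma\Lambda,\qquad\Delta f=\gamma^2\Psi,\tag{10}$$
where
$$\Lambda=\theta(x)+\theta(y)+\langle Z,v\rangle\frac{\Delta\theta}S,\qquad\Psi=\Lambda\frac{\Delta\theta}S$$
are smooth functions of $(x,y)$ that do not involve $\gamma$. If $x$ and $y$ lie on one leaf, then $S=\sigma(x)+\sigma(y)$ and $\langle Z,v\rangle=\Delta\sigma$, so
$$\Psi(x,y)=\frac{2\Delta\theta\,\big(\theta(x)\sigma(x)+\theta(y)\sigma(y)\big)}{(\sigma(x)+\sigma(y))^2}.\tag{11}$$

*Step 2: A functional equation.* Fix $x$, and define
$$\chi(y)=\Delta f-\|v\|^2\Psi/\Lambda^2,\qquad J(y)=\Psi(x,y)+\Delta g_1 .$$
The zero set of $\chi$ is a smooth hypersurface through $x$ with tangent space $H_x$. By (10), each of its nearby points $y\ne x$ is conjugate to $x$ for $\gamma=\|v\|/\Lambda$. Dividing (4) by $\gamma^2$ gives $J+\|v\|^2J_k=O(\|v\|^{2k+1})$ on this hypersurface, where $J_k$ is smooth. Consequently, for every $k\ge1$ there is a smooth $\tilde J_k$ such that near $x$
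$$J=-\|v\|^2J_k+\chi\tilde J_k+O(\|v\|^{2k+1}).\tag{12}$$

In particular, $dJ$ vanishes on $H_x$ at $x$. By (11), and since $x$ is arbitrary, $dg_1=-\theta\,d\theta/\sigma$ on the leaves. So $d\theta\ne0$ on each leaf, and locally on a fixed leaf both $g_1$ and $\sigma$ are functions of $\theta$. Write them as $-G(\theta)$ and $\sigma(\theta)$, so that $G'(t)=t/\sigma(t)$. With $t_0=\theta(x)$, the function $J$ equals $j(t_0,\theta(y))$ on the leaf, where
$$j(t_0,t)=\psi(t_0,t)-G(t)+G(t_0),\qquad\psi(t_0,t)=\frac{2(t-t_0)\big(t_0\sigma(t_0)+t\sigma(t)\big)}{(\sigma(t_0)+\sigma(t))^2}.$$

Choose orthonormal $u,u'\in H_x$ with $d\theta(u)\ne0$. Substituting $y=x+\tau(u+\mathrm iu')$ into Taylor series at $x$ is a ring homomorphism from germs of smooth functions to $\mathbb C[[\tau]]$. It annihilates the polynomials $\|y-x\|^2$ and $\|y-z\|^2-\|x-z\|^2$, where $z$ is the center of the leaf. Every smooth function that vanishes on the leaf is a multiple of the second polynomial and is thus annihilated too.

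It follows that $\chi$ is annihilated. By (12) for all $k$, so is $J$, and hence so is $j(t_0,\theta(y))$. The image of $\theta(y)-t_0$ has a nonzero linear term. Therefore, $j(t_0,\cdot)$ vanishes to infinite order at $t_0$. This holds for every $t_0$ in an interval, so $j$ vanishes to infinite order along the diagonal.

*Step 3: Solution of the functional equation.* Direct expansion gives
$$\frac{\psi(t-\delta,t+\delta)}{2\delta}=\frac t\sigma+\frac{2\sigma'-t\sigma''}{2\sigma^2}\delta^2+O(\delta^4),$$
$$\frac{G(t+\delta)-G(t-\delta)}{2\delta}=\frac t\sigma+\frac16\Big(\frac t\sigma\Big)''\delta^2+O(\delta^4).$$
Comparing the coefficients of $\delta^2$ yields $t(\sigma^2)''=4(\sigma^2)'$, so $\sigma(t)^2=a+bt^5$ with constants $a,b$. In particular, $j$ is analytic and hence zero, which gives
$$\partial_t\psi(t_0,t)=t/\sigma(t).\tag{13}$$

Suppose that $b\ne0$, and let $\zeta=e^{2\pi\mathrm i/5}$. The polynomial $a+bt^5$ has a zero of odd order. So $\sigma$ can be continued analytically from $t_0$ to $\zeta t_0$, along a path avoiding the zeros, so that it arrives with the value $-\sigma(t_0)$. There the denominator of $\psi(t_0,\cdot)$ vanishes, whereas its numerator equals $-2(\zeta-1)^2t_0^2\sigma(t_0)\ne0$. The left side of (13) then has a pole and the right side does not, a contradiction.

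Hence, $b=0$, and the linear function $\langle\,\cdot\,,z'(f)\rangle$ is constant on an open piece of a sphere. This shows that $z'=0$ for each leaf. □

**Theorem 2** *Let $m\ge3$, and let $\ell$ be smooth and satisfy Assumption 1.*

(i) *If $\ell$ is ideal-symmetric or of quadric type near $p$, then $p$ has a neighborhood on which strict dominance is acyclic for all small $\gamma>0$.*

(ii) *If $\ell$ is locally acyclic, then it is ideal-symmetric or of quadric type near every point of a dense open subset of $\Omega$.*

(iii) *Let $\ell$ be real-analytic and $\Omega$ be connected. Then $\ell$ is locally acyclic if and only if it is ideal-symmetric on all of $\Omega$ with a single point $z$, or of quadric type near every point.*

*Proof* (i) In the ideal-symmetric case, translate $z$ to the origin. On a small ball and for small $\gamma$, Lemma 1 applies to $\rho=\gamma\theta$.

In the quadric case, (8) shows that $E(x,y)=0$ whenever $f(x)=f(y)$. Hence, $E(x,y)=\kappa(x,y)(f(y)-f(x))$ with $\kappa$ smooth. Differentiation at $y=x$ gives $\kappa(x,x)=2/\mu(x)>0$. So near $p$ and for every $\gamma$, the relation $x\lhd y$ implies $f(x)<f(y)$.

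(ii) By Proposition 1, potentials exist locally. Let $\Omega_1$ be the open set of points $p$ at which $K_p$ does not vanish identically on $H_p$. Apply Lemma 4 on $\Omega_1$, and Lemma 3 on the interior of $\Omega\setminus\Omega_1$.

(iii) Sufficiency follows from (i). For necessity, Lemma 3 applies everywhere if $\Omega_1$ is empty. Otherwise, $\ell(y)$ and $y-z$ are linearly dependent on an open set, and by analyticity on all of $\Omega$. Since $\ell$ is continuous and nowhere zero, $z\notin\Omega$. The factor $\theta$ is then continuous and nowhere zero, and hence positive. □

Engau's apertures are those for which $\gamma=1$ gives the narrowest cone around the axis that contains the Pareto cone. This rule makes sense for any positive axis field $s$ and leads to the cones
$$D^s_\gamma(y)=\{d\in\mathbb R^m:\langle d,s(y)\rangle\ge\gamma\|d\|\,s(y)_{\min}\}.$$
The final result shows that it excludes the quadric type as an alternative, unless one criterion is singled out.

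**Theorem 3** *Let $m\ge3$, and let $\Omega$ be open and connected. Let $s$ be a real-analytic axis field with positive components that satisfies Assumption 1, and assume that no index $i$ satisfies $s_i=s_{\min}$ on all of $\Omega$. For the cones $D^s_\gamma$, the following are equivalent.*

(i) *Strict dominance is acyclic on $\Omega$ for some sequence $\gamma\downarrow0$.*

(ii) *Strict dominance is acyclic on $\Omega$ for every $0<\gamma\le1$.*

(iii) *There is $z\in\mathbb R^m$ such that $s(y)$ is a positive multiple of $y-z$ for all $y\in\Omega$.*

*Proof* Under (iii), the cones are those of Engau's model with $z$ in place of the ideal point, so Theorem 1 gives (ii). Clearly, (ii) implies (i).

Assume that (i) holds and (iii) fails. The relatively closed sets $F_i=\{y\in\Omega:s_i(y)=s(y)_{\min}\}$ cover $\Omega$, so the union of their interiors is dense. As none of them equals $\Omega$, two of them, say $F_1$ and $F_2$, have nonempty interior.

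For $i=1,2$, the field $\ell^i=s/s_i$ is analytic on $\Omega$ and locally acyclic on $\operatorname{int}F_i$. It is not ideal-symmetric near any point, since (iii) would follow as in the proof of Theorem 2(iii). By Proposition 1 and Lemma 4, on $\operatorname{int}F_i$ it satisfies the Frobenius condition, and its form $K_p$ vanishes on $H_p$. The Frobenius condition is analytic and thus holds on all of $\Omega$. So analytic potentials exist near every point, and the vanishing of $K_p$ on $H_p$ extends to $\Omega$ as well.

By Lemma 3, both $\ell^1$ and $\ell^2$ are of quadric type near every point, and they have the same leaves. On a leaf, $\ell^1=\nabla q$ and $\ell^2=\lambda\nabla q$ with $\lambda=s_1/s_2$. The function $E$ of $\ell^2$ vanishes for pairs on the leaf, so (8) shows that $\lambda$ is constant there. The normals of the leaf then lie in a hyperplane. This is impossible, because its Gauss map is a local diffeomorphism by Assumption 1. □

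## 5 Examples

The first two examples illustrate Sect. 3, and the other two illustrate Theorem 3 and its hypotheses.

*Example 1* Let $Y=\{y\in\mathbb R^2:y\geqq0,\ y_1+y_2\ge1\}$ and $\gamma=1$. Engau (2008, Example 5) finds that the nondominated set consists of the Pareto outcomes with $\max\{y_1,y_2\}<\frac12\sqrt2$. It contains $(0.45,0.55)$ and $(0.4,0.6)$, so neither of these dominates the other. However,
$$(0.45,0.55)\lhd(0.01,0.6)\lhd(0.4,0.6).$$
The intermediate outcome belongs to $X$ but not to $Y$. By Corollary 1, a decision maker whose preferences on $X$ are transitive and contain the strict comparisons of the model prefers $(\frac12,\frac12)$ to every other outcome of $Y$.

*Example 2* Let $Y=\{y\in\mathbb R^m:y\geqq0,\ \|y\|\ge1\}$ with $m\ge4$, and let $0<\gamma\le1$. Outcomes with $\|y\|>1$ are dominated by $y/\|y\|$. If $\|y\|=1$ and $y_i=y_{\min}$, then $y_i\le\frac12$ and
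$$\langle y-e^i,y\rangle=1-y_i\ge\gamma y_i\sqrt{2(1-y_i)}=\gamma y_{\min}\|y-e^i\| ,$$
so $e^i\prec y$. Hence, $\mathrm N(Y,\mathcal D)=\emptyset$. Nevertheless, $U_\gamma$ has the unique minimizer $m^{-1/2}(1,\dots,1)$, which is not strictly dominated by Corollary 2.

*Example 3* On the open positive orthant with $m\ge3$, let $s_i(y)=c_iy_i^\alpha$, where $c_i>0$ and $\alpha>0$. These are the normals of the level sets of a weighted $\ell_{\alpha+1}$-distance from the ideal point, and they satisfy the hypotheses of Theorem 3. Condition (iii) requires that $s_i/s_j=(y_i-z_i)/(y_j-z_j)$, which holds only if $\alpha=1$ and all weights $c_i$ are equal. Every other choice therefore produces cycles of strict dominance for all sufficiently small $\gamma$.

*Example 4* Let $s(y)=(1,y_2,\dots,y_m)$ on $\{y:y_2,\dots,y_m>1\}$. Assumption 1 holds, $s_{\min}=s_1=1$, and $s=\nabla q$ for $q(y)=y_1+\frac12\sum_{i\ge2}y_i^2$. Since $E(x,y)=2(q(y)-q(x))$, strict dominance is acyclic for every $\gamma$. So the hypothesis on the smallest component cannot be dropped from Theorem 3.

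Neither can Assumption 1. For $s(y)=-y$ on the open negative orthant, $x\prec y$ implies $\|x\|>\|y\|$, so there are no cycles, but condition (iii) fails.

## 6 Conclusion

This paper studies the strict part of dominance for variable circular cones. In Engau's model it is acyclic, and its transitive closure on the orthant agrees, up to ties when $\gamma=1$, with the ranking by the norm $U_\gamma$. Although the model leaves a region of Pareto outcomes to the decision maker, transitivity thus already ranks the outcomes of this region. Conversely, for at least three criteria and analytic fields that favor compromises, local acyclicity for small $\gamma$ holds only for ideal-symmetric fields and fields of quadric type. With Engau's apertures and no criterion singled out, only ideal-symmetry remains.

Several questions are not settled here. First, the classification needs parameters $\gamma$ that tend to zero, and it is open which fields are acyclic for a single fixed $\gamma$. Second, its proof uses $m\ge3$, and no converse is claimed for two criteria. Third, cones circumscribed about bodies other than balls may provide acyclic models that are not circular, and these remain to be classified.

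## References

Arnold, M., Tabachnikov, S.: Remarks on Joachimsthal integral and Poritsky property. arXiv:2009.04988 (2020)

Bao, T.Q., Mordukhovich, B.S., Soubeyran, A., Tammer, C.: Vector optimization with domination structures: variational principles and applications. arXiv:2102.08195 (2021)

Berger, M.: Seules les quadriques admettent des caustiques. Bull. Soc. Math. France **123**, 107–116 (1995)

Chen, G.Y., Yang, X.Q.: Characterizations of variable domination structures via nonlinear scalarization. J. Optim. Theory Appl. **112**, 97–110 (2002)

Eichfelder, G.: Optimal elements in vector optimization with a variable ordering structure. J. Optim. Theory Appl. **151**, 217–240 (2011)

Eichfelder, G.: Variable Ordering Structures in Vector Optimization. Springer, Berlin (2014)

Eichfelder, G., Ha, T.X.D.: Optimality conditions for vector optimization problems with variable ordering structures. Optimization **62**, 597–627 (2013)

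Engau, A.: Variable preference modeling with ideal-symmetric convex cones. J. Glob. Optim. **42**, 295–311 (2008)

Hirsch, C., Shukla, P.K., Schmeck, H.: Variable preference modeling using multi-objective evolutionary algorithms. In: Evolutionary Multi-Criterion Optimization. Springer, Berlin (2011)

Hurwicz, L., Richter, M.K.: Ville axioms and consumer theory. Econometrica **47**, 603–619 (1979)

Marvizi, S., Melrose, R.: Spectral invariants of convex planar regions. J. Differential Geom. **17**, 475–502 (1982)

Nomizu, K., Sasaki, T.: Affine Differential Geometry. Cambridge University Press, Cambridge (1994)

Yu, P.-L.: A class of solutions for group decision problems. Management Sci. **19**, 936–946 (1973)

Yu, P.-L.: Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J. Optim. Theory Appl. **14**, 319–377 (1974)
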